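\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cs}{\mathscr{K}}
\newcommand{\class}{\mathscr{C}^{m,\kappa}_{\lambda}}
\newcommand{\ball}{\mathscr{B}}
\newcommand{\out}{\mathscr{E}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\cells}{\mathcal{Q}}
\newcommand{\Nr}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\mathsf{loc\,min}}

\title{The optimal number of evaluations for computing\\ all local minimizers of a Morse function}
\author{Claude}
\date{Autonomous unpublished manuscript}

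\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Morse function on $[-1,1]^n$ whose derivatives of orders $1$ to $m$ are bounded by $\kappa$, and whose Hessian is at least $\lambda$ at every local minimizer. Safey El Din, Scholten and Tr\'elat locate all these minimizers at precision $\eps$ from noisy values of $f$, with a number of random samples polynomial in $1/\eps$, provided that $m$ exceeds roughly $0.79n+1$. We determine the complexity of their problem for all $n$ and all $m\ge3$, up to factors depending only on $n$ and $m$. Put $\rho=(\lambda/\kappa)^{1/(m-2)}$. A deterministic algorithm returns $O(\rho^{-n})$ points capturing all the minimizers after $O(\rho^{-n}\ln\ln(\rho/\eps))$ evaluations. It tolerates arbitrary errors of order $\lambda\eps(\lambda\eps/\kappa)^{1/(m-1)}$, and its bit cost is polynomial in $\ln(1/\eps)$. The output size, the number of evaluations and the noise level are all optimal, even for randomized algorithms. We also obtain the optimal number of evaluations under any limit on the number of rounds, and we improve the degree, sample size and noise level required by a single polynomial approximant built on random Chebyshev points. The main tool is a covering estimate for near-minimizers, valid at all scales, that comes from semi-algebraic geometry.
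\end{abstract}

\section{Introduction}

\paragraph{Problem statement and regularity assumptions.}
Fix integers $n\ge1$ and $m\ge3$, and put $\Cs=[-1,1]^n$. We write $|\cdot|$ for the Euclidean norm, $\ball(x,u)$ for the closed ball, and $\|D^jg\|_X$ for the supremum over $X$ of the operator norm of the $j$-th differential of $g$. The space of polynomials of total degree at most $d$ is $\Pol_{n,d}$. All constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $n$ and $m$.

We work in the setting of \cite{SST}. The set of local minimizers of $f$ interior to $\Cs$ is denoted by $\lmin(f)$. For $0<\lambda\le\kappa$, the class $\class$ consists of the functions $f\in C^m(\Cs)$ whose critical points are interior and nondegenerate, and which satisfy
\[
\|D^jf\|_{\Cs}\le\kappa\quad(1\le j\le m),\qquad \nabla^2f(x)\succeq\lambda I\quad(x\in\lmin(f)).
\]
Note that the other critical points may be arbitrarily close to degenerate. Our only access to $f$ is an \emph{evaluation program} $\Gamma$: for rational $\xi\in\Cs$ and $\eta>0$, the rational number $\Gamma(\xi,\eta)$ is within $\eta$ of $f(\xi)$. Nothing else is assumed about the errors. A finite set $\out$ \emph{captures $\lmin(f)$ at precision $\eps$} if $\lmin(f)\subset\bigcup_{y\in\out}\ball(y,\eps)$.

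\begin{prob}[\cite{SST}]\label{pbm}
From $\eps>0$ and an evaluation program for $f\in\class$, find a set that captures $\lmin(f)$ at precision $\eps$.
\end{prob}

A fine grid is a trivial answer, so the size of $\out$ must be taken into account. We also count \emph{rounds}. A round is a batch of calls to $\Gamma$, all chosen before any of their answers is seen.

The main theorem of \cite{SST} concerns one round. Let $\beta=\ln3/\ln4\simeq0.79$, and assume $m\ge\max(3,\beta n+1)$ and $\kappa\eps\le3\lambda$. Draw $k$ independent points from the tensorized Chebyshev law
\[
\mathrm d\mu(x)=\pi^{-n}\prod_{i=1}^n(1-x_i^2)^{-1/2}\,\mathrm dx .
\]
That theorem states that the local minimizers of the least-squares polynomial of degree $d$ capture $\lmin(f)$ with probability greater than $1-\alpha$, under conditions of the form
\begin{equation}\label{eq:old}
(\kappa d^{1-m}+\eta)\,d^{\beta n}\lesssim\lambda\eps^2,\qquad k\gtrsim d^{2\beta n}\ln(4k/\alpha).
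\end{equation}

\paragraph{Overall methodology.}
Like \cite{SST}, we combine polynomial approximation with real algebraic computations. We compare gradients instead of values, and we do so locally. Set
\[
q=m-1,\qquad \rho=(\lambda/\kappa)^{1/(m-2)}\le1 .
\]
On a cube of side $h\lesssim\rho$, a fixed number of evaluations determines $\nabla f$ up to $O(\kappa h^q)$ and $\nabla^2f$ up to a fraction of $\lambda$. We discard the points where the gradient is visibly nonzero or the Hessian is visibly too small, and we sample what remains on a finer grid.

The difficulty is to bound what remains. Newton's method is only guaranteed to converge within distance of order $\lambda/\kappa$ of a minimizer, and this is much smaller than $\rho$ when $m>3$. A cube of side $\rho$ may contain narrow curved valleys and nearly degenerate saddles. We prove that, nevertheless, the remaining points are covered by $O(\rho^{-n})$ balls of radius $O(\kappa h^q/\lambda)$, \emph{for every $h\lesssim\rho$} (Proposition~\ref{prop:cover}). Hence the scale $h/\rho$ can be raised to the power $q$ at each round, while the number of cubes stays of order $\rho^{-n}$.

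\paragraph{Main results.}
Our first result keeps the data of \cite{SST} and changes the fit. Given answers $y_\xi$ at the points of a sample $\Ss$, consider the convex functional
\[
J(w)=\max_{\xi\in\Ss}|w(\xi)-y_\xi|+d^{-m}\|D^mw\|_{\Cs},\qquad w\in\Pol_{n,d}.
\]
We call $w$ a \emph{penalized approximant} if $J(w)\le\inf J+\kappa d^{-m}$.

\begin{thm}\label{thm:poly}
There are $c,C>0$ with the following property. Let $f\in\class$, $0<\eps\le3\lambda/\kappa$ and $\alpha\in(0,1)$, and suppose that $d\ge1$, $\eta\ge0$ and $k$ satisfy
\begin{equation}\label{eq:new}
\kappa d^{1-m}+d\eta\le c\lambda\eps,\qquad k\ge Cd^n\ln\frac{(2+d\eps)\kappa}{\alpha\lambda}.
\end{equation}
Let $\Ss$ consist of $k$ independent points of law $\mu$. With probability greater than $1-\alpha$, for all answers with $|y_\xi-f(\xi)|\le\eta$, every penalized approximant has a local minimizer on $\Cs$ at distance less than $\eps/3$ from each point of $\lmin(f)$. Moreover, some penalized approximant has finitely many critical points in $\Cs$.
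\end{thm}

The minimizer of $w$ is interior whenever that of $f$ is at distance at least $\eps/3$ from $\partial\Cs$. Otherwise boundary points must be allowed, since an arbitrarily small linear error can push a minimizer that is close enough to $\partial\Cs$ out of the cube.

The next two theorems are our main contribution. For $r\in\{1,2,\dots\}\cup\{\infty\}$, let $\sigma_r=q+q^2+\dots+q^r$, with $1/\sigma_\infty=0$, and define
\[
\Nr_r(\eps)=\rho^{-n}\Big[\Big(\frac\rho\eps\Big)^{n/\sigma_r}+\ln\ln\Big(3+\frac\rho\eps\Big)\Big],
\qquad
\eta_*(\eps)=\lambda\eps\Big(\frac{\lambda\eps}{\kappa}\Big)^{1/(m-1)} .
\]

\begin{thm}\label{thm:algo}
There is a deterministic algorithm that takes $r$, rational numbers $\kappa,\lambda,\eps$ with $0<\eps\le3\rho$, and an evaluation program for $f\in\class$, and has the following properties.
\begin{enumerate}
\item[(i)] It returns $O(\rho^{-n})$ rational points of $\Cs$ that capture $\lmin(f)$ at precision $\eps$.
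\item[(ii)] It makes $O(\Nr_r(\eps))$ calls to $\Gamma$ in at most $r$ rounds, all with one accuracy $\eta\asymp\eta_*(\eps)$.
\item[(iii)] If $\kappa\eps\le3\lambda$, the balls of radius $\eps$ around the returned points separate $\lmin(f)$. Each point of $\lmin(f)$ lies in exactly one ball. Each ball contains at most one such point, and exactly one if the ball is contained in $\Cs$.
\item[(iv)] Apart from the calls, it performs $O(\Nr_r(\eps)\,\tau^3)$ bit operations, where $\tau$ bounds the bit sizes of $\kappa,\lambda,\eps$ and of the answers.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
There are $c,C>0$ with the following property. Let $A\ge1$, $\lambda\le c\kappa$ and $0<A\eps\le c\rho$. Consider a randomized algorithm that returns at most $(A/\rho)^n$ points and that, for every $f\in\class$, captures $\lmin(f)$ at precision $\eps$ with probability at least $1/2$.
\begin{enumerate}
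\item[(i)] For some $f\in\class$, every set capturing $\lmin(f)$ at precision $\eps$ has at least $c\rho^{-n}$ points.
\item[(ii)] If the algorithm uses at most $r$ rounds, then for some $f\in\class$ its expected number of evaluations is at least $c\,\Nr_r(A\eps)$. This holds even if it receives exact values.
\item[(iii)] If it is correct for every evaluation program, it must use accuracies $\eta<C\eta_*(A\eps)$.
\end{enumerate}
\end{thm}

Let us comment on these statements.

First, take for $A$ a constant large enough to accommodate Theorem~\ref{thm:algo}(i). For small $\lambda/\kappa$ and $\eps/\rho$, the two theorems then match in $\eps$, $\lambda$, $\kappa$ and $r$ simultaneously. The complexity of Problem~\ref{pbm} is therefore of order
\[
\Big(\frac{\kappa}{\lambda\eps}\Big)^{\frac n{m-1}}\ \text{ in one round},\qquad
\Big(\frac\kappa\lambda\Big)^{\frac n{m-2}}\ln\ln\frac\rho\eps\ \text{ with unrestricted rounds}.
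\]

Second, the required smoothness no longer grows with $n$. In Theorem~\ref{thm:poly} one may take $d\asymp(\kappa/\lambda\eps)^{1/(m-1)}$ and $\eta\asymp\eta_*(\eps)$, and then $d\eps\lesssim1$. The table gives the dependence on $\eps$ when the other parameters are fixed. Here $\gamma=m-1-\beta n$ must be positive, and logarithmic factors are omitted in the first row.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & degree & evaluations & tolerated noise\\
\midrule
\cite[Theorem 1]{SST} & $\eps^{-2/\gamma}$ & $\eps^{-4\beta n/\gamma}$ & $\eps^{2(m-1)/\gamma}$\\
Theorem~\ref{thm:poly} & $\eps^{-1/(m-1)}$ & $\eps^{-n/(m-1)}$ & $\eps^{m/(m-1)}$\\
Theorem~\ref{thm:algo}, $r$ fixed & constant & $\eps^{-n/\sigma_r}$ & $\eps^{m/(m-1)}$\\
Theorem~\ref{thm:algo}, $r=\infty$ & constant & $\ln\ln(1/\eps)$ & $\eps^{m/(m-1)}$\\
\bottomrule
\end{tabular}
\end{center}
For $n=4$ and $m=5$, condition \eqref{eq:old} asks for about $\eps^{-15.3}$ samples. The optimal counts are $\eps^{-1}$ in one round and $\eps^{-1/5}$ in two.

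Third, for $r=\infty$ the bit cost is polynomial in the number of requested digits, whereas the bound of \cite[Proposition 9]{SST} is exponential in that number. The genericity assumption needed there for solving the polynomial system also disappears.

Finally, we do not make the dependence of the constants on $n$ and $m$ explicit, and we report no experiments. Theorem~\ref{thm:poly} makes no claim about the unpenalized least-squares polynomial.

\paragraph{Related works.}
To our knowledge, \cite{SST} gives the best previous guarantee stated for Problem~\ref{pbm}. Subdivision with exclusion tests is classical in interval analysis \cite{Neu}. Grid methods for counting real zeros are analyzed in \cite{CKMW}, and critical points of smooth functions are counted in \cite{LS}. These two works use a condition number that involves all the zeros or critical points. No such number is bounded on $\class$.

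The idea of replacing a smooth function by Taylor polynomials on small cubes, and then applying uniform semi-algebraic bounds, is due to Yomdin \cite{Yom,YC}. We combine it with the quasi-convex decomposition of Kurdyka \cite{Kur} and Kurdyka--Parusi\'nski \cite{KP}, applied to the graph of the gradient. The passage from sampled values to derivatives in Theorem~\ref{thm:poly} is a standard sampling inequality, in the spirit of \cite{WR}.

The closest complexity results concern the \emph{single} minimizer of a strongly convex function. Loginov et al.\ \cite[Theorem 2(b)]{Log} prove a lower bound that corresponds to the exponent $n/\sigma_r$ for each fixed $r$, with a constant depending on $r$. Their Theorem~1(c) identifies the noise exponent corresponding to $m/(m-1)$. Their hard instances, like ours, add cut-off perturbations to a quadratic. Limits on the order of convergence of local iterations go back at least to \cite{BWW}, and a doubly logarithmic lower bound for second-order convex optimization appears in \cite{ASS}. Rounds in discrete local search are studied in \cite{BL}. What we add is the matching algorithm for all minimizers of a nonconvex function, the sharp factor $(\kappa/\lambda)^{n/(m-2)}$ on both sides, and uniformity in $r$.

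\section{Proof of Theorem \ref{thm:poly}}

We begin with the covering estimate, which is also the basis of Section~\ref{sec:algos}. It rests on the following theorem, stated in the semi-algebraic case.

\begin{lem}[{\cite[Section 1]{KP}}]\label{lem:KP}
Let $X\subset\RR^a\times\RR^b$ be semi-algebraic. There are $M\ge1$ and a finite partition $X=X^1\cup\dots\cup X^B$ such that, for all $i$ and $t\in\RR^a$, any two points $u,u'$ of the fiber $X^i_t=\{u:(t,u)\in X^i\}$ are joined within $X^i_t$ by an arc of length at most $M|u-u'|$.
\end{lem}

\begin{lem}\label{lem:expand}
There are constants $B$ and $M\ge1$ such that, for all $p\in\Pol_{n,m-1}$ and $\theta>0$, the set $\{x\in\RR^n:\nabla^2p(x)\succeq\theta I\}$ is a union of at most $B$ sets, on each of which
\[
|\nabla p(x)-\nabla p(x')|\ge\frac{\theta}{2M}\,|x-x'| .
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:KP}, with parameter $t=(p,\theta)$, to
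\[
X=\{(p,\theta,x,y):\ y=\nabla p(x),\ \nabla^2p(x)\succeq\theta I\}.
\]
This gives $B$ and $M$. After multiplying $p$ by $2M/\theta$, it suffices to treat the case $\theta=2M$. Take as pieces the projections of the fibers $X^i_{(p,\theta)}$ on the $x$-space.

Join two points $(x,y)$ and $(x',y')$ of one fiber by an arc as in Lemma~\ref{lem:KP}, parametrized by arc length. Almost everywhere on it, $\dot y=\nabla^2p(x)\dot x$, so $2M|\dot x|\le|\dot y|\le1$. Integrating gives
\[
2M|x-x'|\le M\big(|x-x'|+|y-y'|\big),
\]
that is, $|x-x'|\le|y-y'|$.
\end{proof}

For $u\ge0$, define the set of near-minimizers
\[
\Sigma(u)=\big\{x\in\Cs:\ |\nabla f(x)|\le\lambda u,\ \ \nabla^2f(x)\succeq\tfrac34\lambda I\big\}.
\]

\begin{prop}\label{prop:cover}
Let $f\in\class$. For every $u\ge0$, the set $\Sigma(u)$ is a union of $O(\rho^{-n})$ sets of diameter at most $16Mu$. In particular, $\#\lmin(f)\lesssim\rho^{-n}$.
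\end{prop}

\begin{proof}
Split $\Cs$ into $O(\rho^{-n})$ cubes of diameter at most $\rho/(8M)$. Let $Q$ be one of them, and let $p$ be the Taylor polynomial of $f$ of degree $m-1$ at its center. Then
\[
\|D^2(f-p)\|_Q\le\kappa\Big(\frac{\rho}{8M}\Big)^{m-2}\le\frac{\lambda}{8M}.
\]
Hence $\nabla^2p\succeq\frac\lambda2I$ on $\Sigma(u)\cap Q$. Let $x,x'\in\Sigma(u)\cap Q$ belong to the same piece given by Lemma~\ref{lem:expand} for $\theta=\lambda/2$. Since $Q$ is convex, $\nabla(f-p)$ is $\lambda/(8M)$-Lipschitz on $Q$. Therefore
\[
2\lambda u\ge|\nabla f(x)-\nabla f(x')|\ge\Big(\frac{\lambda}{4M}-\frac{\lambda}{8M}\Big)|x-x'| .
\]
The last assertion follows from $\lmin(f)\subset\Sigma(0)$.
\end{proof}

Next come two elementary lemmas. The first locates minimizers from information on gradients.

\begin{lem}\label{lem:local}
Let $f\in\class$ and $x,z\in\Cs$, and put $\Delta=|x-z|$.
\begin{enumerate}
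\item[(a)] If $\nabla^2f(z)\succeq aI$, then $\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge(a-\kappa\Delta/2)\Delta^2$.
\item[(b)] If also $\nabla^2f(x)\succeq bI$, then $\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge\big(\frac{a+b}2-\frac{\kappa\Delta}4\big)\Delta^2$.
\item[(c)] Let $g\in C^1(\Cs)$ and $u>0$. If $\langle\nabla g(x'),x'-z\rangle>0$ for all $x'\in\Cs$ with $|x'-z|=u$, then $g$ has a local minimizer on $\Cs$ at distance less than $u$ from $z$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), integrate the $\kappa$-Lipschitz Hessian along $[z,x]$. For (b), apply (a) to the two halves of the segment, starting from its two ends. For (c), minimize $g$ over the convex compact set $\Cs\cap\ball(z,u)$. A point of the sphere cannot be a minimizer, because $g$ decreases when one moves from it toward $z$.
\end{proof}

\begin{lem}\label{lem:sampling}
There is an integer $\nu$ with the following property. Split a cube $Q$ of side $h$ into $\nu^n$ congruent subcubes, and let $X\subset Q$ be a finite set meeting each of them. Then every $g\in C^m(Q)$ satisfies
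\[
\|\nabla g\|_Q\lesssim h^{-1}\max_X|g|+h^{m-1}\|D^mg\|_Q .
\]
\end{lem}

\begin{proof}
Let $p$ be the Taylor polynomial of $g$ of degree $m-1$ at the center of $Q$. Then
\[
\|g-p\|_Q+h\|\nabla(g-p)\|_Q\lesssim h^m\|D^mg\|_Q .
\]
By scaling and equivalence of norms on $\Pol_{n,m-1}$, we have $h\|\nabla p\|_Q\le C'\|p\|_Q$ for a constant $C'$. Each point of $Q$ is within $\sqrt n\,h/\nu$ of $X$. For $\nu\ge2C'\sqrt n$, this gives $\|p\|_Q\le\max_X|p|+\frac12\|p\|_Q$. Thus $h\|\nabla p\|_Q\le2C'\max_X|p|$, and the claim follows.
\end{proof}

We can now prove Theorem~\ref{thm:poly}. The simultaneous Jackson theorem \cite{BBL} states that, for $g\in C^m(\RR^n)$ with compact support and $d\ge1$, some $p\in\Pol_{n,d}$ satisfies
\[
\|D^j(g-p)\|_{\Cs}\lesssim d^{j-m}\|g\|_{C^m(\RR^n)}\qquad(0\le j\le\min(m,d)).
\]
Apply it to a Whitney extension of $f-f(0)$, and note that $D^mp=0$ when $d<m$. We obtain $p\in\Pol_{n,d}$ with $\|f-p\|_{\Cs}\lesssim\kappa d^{-m}$ and $\|D^mp\|_{\Cs}\lesssim\kappa$. Put $\omega=\eta+\kappa d^{-m}$. Then $J(p)\lesssim\omega$, so every penalized approximant $w$ satisfies
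\begin{equation}\label{eq:wf}
\max_{\Ss}|w-f|\lesssim\omega,\qquad\|D^m(w-f)\|_{\Cs}\lesssim d^m\omega .
\end{equation}

Split $\Cs$ into $d^n$ cubes of side $2/d$, and put $u=\eps/3$. Call a cube \emph{relevant} if it meets $\ball(x^\star,u)$ for some $x^\star\in\lmin(f)$. By Proposition~\ref{prop:cover} and the inequality $\rho^{-1}\le\kappa/\lambda$, there are $O\big(((2+d\eps)\kappa/\lambda)^n\big)$ relevant cubes. Split each of them into $\nu^n$ subcubes. Since the density of $\mu$ is at least $\pi^{-n}$, the probability that $\Ss$ misses one of these subcubes is
\[
\lesssim\Big(\frac{(2+d\eps)\kappa}{\lambda}\Big)^n\exp\Big(-k\Big(\frac{2}{\pi\nu d}\Big)^n\Big).
\]
For $C$ large enough in \eqref{eq:new}, this probability is less than $\alpha$.

Assume that no subcube is missed. Lemma~\ref{lem:sampling} and \eqref{eq:wf} give $|\nabla(w-f)|\lesssim d\omega$ on every relevant cube. For $c$ small enough in \eqref{eq:new}, it follows that $|\nabla(w-f)|\le\lambda u/4$ there. Let $x^\star\in\lmin(f)$, and let $x\in\Cs$ with $|x-x^\star|=u$. Since $\kappa u\le\lambda$, Lemma~\ref{lem:local}(a) yields
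\[
\langle\nabla w(x),x-x^\star\rangle\ge\tfrac12\lambda u^2-\tfrac14\lambda u^2>0 .
\]
Lemma~\ref{lem:local}(c) provides the required minimizer of $w$.

Lastly, choose $w$ with $J(w)<\inf J+\kappa d^{-m}$. For small $v\in\RR^n$, the polynomial $w+\langle v,\cdot\rangle$ is still a penalized approximant. By Sard's theorem, for almost every $v$ its critical points are nondegenerate, so finitely many of them lie in $\Cs$. \hfill\qed

\section{Algorithms and complexity}\label{sec:algos}

\subsection{Subroutines and algorithm description}

The first subroutine, $\mathsf{Interpolate}(Q,\eta)$, calls $\Gamma$ with accuracy $\eta$ on the equispaced grid of $m^n$ points of a cube $Q\subset\Cs$. It returns the polynomial $p_Q$, of degree at most $m-1$ in each variable, that interpolates the answers.

\begin{lem}\label{lem:interp}
There is an integer $C_0\ge1$ such that, if $Q$ has side $h$ and $\eta\le\kappa h^m$, then
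\[
\|D^i(f-p_Q)\|_Q\le C_0\kappa h^{m-i}\qquad(i=1,2).
\]
\end{lem}

\begin{proof}
Let $p$ be the Taylor polynomial of $f$ of degree $m-1$ at the center of $Q$, so that $\|D^i(f-p)\|_Q\lesssim\kappa h^{m-i}$ for $i\le2$. The polynomial $p_Q-p$ interpolates data of size $O(\kappa h^m)$. Rescaling to the unit cube, where interpolation is a fixed linear map, gives $\|D^i(p_Q-p)\|_Q\lesssim\kappa h^{m-i}$.
\end{proof}

Let $h_0$ be the largest power of $1/2$ with $8C_0\kappa h_0^{m-2}\le\lambda$, so that $h_0\asymp\rho$. For an integer $e\ge0$, put $h(e)=2^{-e}h_0$. The \emph{cells of level $e$} are the closed cubes of side $h(e)$ in the regular subdivision of $\Cs$. If $Q$ has level $e$ and $\eta\le\kappa h(e)^m$, Lemma~\ref{lem:interp} gives
\[
\|\nabla(f-p_Q)\|_Q\le\tfrac\lambda8\,h(qe),\qquad\|D^2(f-p_Q)\|_Q\le\tfrac\lambda8 .
\]
Consequently, the semi-algebraic set
\[
Z_Q=\big\{x\in Q:\ |\nabla p_Q(x)|\le\tfrac\lambda8\,h(qe),\ \ \nabla^2p_Q(x)\succeq\tfrac78\lambda I\big\}
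\]
satisfies
\begin{equation}\label{eq:sandwich}
\lmin(f)\cap Q\ \subset\ Z_Q\ \subset\ \Sigma\big(h(qe)/4\big).
\end{equation}

The second subroutine, $\mathsf{Refine}(Q,p_Q,e')$, takes a level $e'\ge e$ and returns the cells of level $e'$ that are contained in $Q$ and meet $Z_Q$. It splits $Q$ recursively into $2^n$ subcubes and abandons any cell that does not meet $Z_Q$.

It remains to choose the levels. Put $\delta=\eps/12$, and let $e_*\ge0$ be the least integer with $h(qe_*)\le\delta/(4n)$. By minimality, and because $\eps\le3\rho$ in the case $e_*=0$, we have $h(qe_*)\asymp\eps$. Hence
\begin{equation}\label{eq:scales}
2^{qe_*}\asymp\rho/\eps,\qquad h(e_*)^q=h_0^{q-1}h(qe_*)\asymp\lambda\eps/\kappa .
\end{equation}
Let $s$ be the smaller of $r$ and the least $i\ge1$ with $\sigma_i\ge qe_*$. Set $t=\lceil qe_*/\sigma_s\rceil+2$ and $e_0=0$, and define
\[
t_j=\max(t-j+1,0),\qquad e_j=\min(e_*,\,qe_{j-1}+t_j)\qquad(1\le j\le s).
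\]
Finally, set $e_{s+1}=qe_*$ and $t_{s+1}=0$. The sequence $(e_j)$ is nondecreasing. The integer $t_j$ measures the extra refinement used in round $j$. It decreases with $j$ because the gain from an early round is amplified by all later ones.

\medskip
\noindent\textbf{Algorithm} $\mathsf{AllMinimizers}(\Gamma,\kappa,\lambda,\eps,r)$
\begin{enumerate}
\item Set $\eta=\kappa h(e_*)^m$, and let $\cells_1$ be the set of all cells of level $e_1$.
\item For $j=1,\dots,s$:
\begin{enumerate}
\item in one round, compute $p_Q=\mathsf{Interpolate}(Q,\eta)$ for all $Q\in\cells_j$;
\item set $\cells_{j+1}=\bigcup_{Q\in\cells_j}\mathsf{Refine}(Q,p_Q,e_{j+1})$.
\end{enumerate}
\item Among the centers of the cells of $\cells_{s+1}$, select greedily a maximal subset $\out$ whose points are at mutual distances greater than $4\delta$. Return $\out$.
\end{enumerate}
The constants $B$ and $M$ of Lemma~\ref{lem:expand} are not used by the algorithm. They enter only its analysis.

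\subsection{Correctness and complexity}

\begin{lem}\label{lem:schedule}
We have $e_s=e_*$ and $\rho^{-n}\sum_{j=1}^{s+1}2^{nt_j}\lesssim\Nr_r(\eps)$.
\end{lem}

\begin{proof}
Define $\tilde e_0=0$ and $\tilde e_j=q\tilde e_{j-1}+t_j$. By induction, $e_j=\min(e_*,\tilde e_j)$ for $j\le s$. Since $q\ge2$,
\[
q\tilde e_s=\sum_{j=1}^sq^{s-j+1}t_j\ge t\sigma_s-q^s\sum_{i\ge0}i\,2^{-i}\ge(t-2)\sigma_s\ge qe_* .
\]
Thus $e_s=e_*$.

Summing a geometric series gives $\sum_j2^{nt_j}\lesssim2^{nt}+s$. Since $\sigma_i\ge2^i$, \eqref{eq:scales} implies
\[
s\le1+\log_2(1+qe_*)\lesssim\ln\ln(3+\rho/\eps).
\]
If $s<r$, then $t\le3$. If $s=r$, then $2^t\le8\cdot2^{qe_*/\sigma_r}\lesssim(\rho/\eps)^{1/\sigma_r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Since $e_j\le e_*$ for $j\le s$, the inclusions \eqref{eq:sandwich} hold in every round. We first claim that
\begin{equation}\label{eq:count}
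\#\cells_j\lesssim\rho^{-n}2^{nt_j}\qquad(1\le j\le s+1),
\end{equation}
with a constant independent of $j$. For $j=1$, this follows from $e_1\le t_1$. For $j\ge2$, every cell of $\cells_j$ meets $\Sigma(h(qe_{j-1})/4)$. By Proposition~\ref{prop:cover}, this set is a union of $O(\rho^{-n})$ sets of diameter at most
\[
4Mh(qe_{j-1})\le4M\,2^{t_j}h(e_j).
\]
Here we used $e_j\le qe_{j-1}+t_j$, which for $j=s+1$ follows from $e_s=e_*$. Each of these sets meets $O(2^{nt_j})$ cells of level $e_j$, which proves \eqref{eq:count}.

\emph{(i)} By \eqref{eq:sandwich} and induction, the cells of each $\cells_j$ cover $\lmin(f)$. Those of $\cells_{s+1}$ have diameter at most $\delta$. By maximality of $\out$, each point of $\lmin(f)$ is therefore within $5\delta\le\eps$ of $\out$. Moreover, $\#\out\le\#\cells_{s+1}\lesssim\rho^{-n}$.

\emph{(ii)} There are $s\le r$ rounds and at most $m^n\sum_{j\le s}\#\cells_j$ calls. This number is $O(\Nr_r(\eps))$ by \eqref{eq:count} and Lemma~\ref{lem:schedule}. By \eqref{eq:scales}, $\eta\asymp\kappa(\lambda\eps/\kappa)^{m/q}=\eta_*(\eps)$.

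\emph{(iii)} Now $\kappa\delta\le\lambda/4$. Let $y\in\out$. Its cell contains a point $z\in\Sigma(h(qe_*)/4)\subset\Sigma(\delta/16)$, and $|y-z|\le\delta$. Suppose that $x^\star\in\lmin(f)\cap\ball(y,\eps)$. Then $\Delta=|z-x^\star|$ satisfies $\Delta\le13\eps/12\le13\lambda/(4\kappa)$, and Lemma~\ref{lem:local}(b) gives
\[
\Big(\frac78-\frac{13}{16}\Big)\lambda\Delta^2\le|\nabla f(z)|\,\Delta\le\frac{\lambda\delta}{16}\,\Delta .
\]
Hence $\Delta\le\delta$ and $|x^\star-y|\le2\delta$. As the points of $\out$ are more than $4\delta$ apart, $x^\star$ lies in no other ball. By Lemma~\ref{lem:local}(b) again, distinct points of $\lmin(f)$ are at least $4\lambda/\kappa>4\delta$ apart, so $\ball(y,\eps)$ contains no second one.

For $x\in\Cs$ with $|x-z|=\delta$, Lemma~\ref{lem:local}(a) gives
\[
\langle\nabla f(x),x-z\rangle\ge\Big(\frac34-\frac18-\frac1{16}\Big)\lambda\delta^2>0 .
\]
By Lemma~\ref{lem:local}(c), $f$ has a local minimizer on $\Cs$ within $2\delta$ of $y$. This minimizer is interior if $\ball(y,\eps)\subset\Cs$.

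\emph{(iv)} There are $O(\tau)$ levels. The vertices of the cells, the thresholds and the coefficients of each $p_Q$ have bit size $O(\tau)$. The condition $Q'\cap Z_Q\ne\emptyset$ is a first-order formula in these numbers that depends only on $n$ and $m$. By quantifier elimination \cite{BPR}, it is equivalent to a fixed Boolean combination of sign conditions on integer polynomials. One test thus costs $O(\tau^2)$ bit operations, as does one interpolation.

In round $j$, every cell that passes the test in $\mathsf{Refine}$ has a descendant in $\cells_{j+1}$. This round therefore makes $O(\#\cells_j+\tau\,\#\cells_{j+1})$ tests. In the last step, each center has $O(1)$ other centers within distance $4\delta$, because $h(qe_*)\asymp\delta$. They are found in a search tree at cost $O(\tau^2)$. The total is $O(\Nr_r(\eps)\tau^3)$.
\end{proof}

\begin{rem}
The Morse assumption plays no role in (i), (ii) and (iv). For any $f\in C^m(\Cs)$ with $\|D^mf\|_{\Cs}\le\kappa$, the same proof captures, at the same cost, all critical points at which $\nabla^2f\succeq\lambda I$.
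\end{rem}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{A family of Morse functions}

Fix a smooth even $1$-periodic function $\psi$ such that $\psi(x)=x^2/2$ for $|x|\le1/4$, $\psi'>0$ on $(0,1/2)$, and $\psi''(1/2)<0$. For an integer $L\ge1$, put $\ell=1/(L+\frac14)$ and
\[
f_0(x)=\lambda\ell^2\sum_{i=1}^n\psi(x_i/\ell).
\]
There is a constant $C_1\ge1$ such that $\|D^if_0\|_{\Cs}\le C_1\lambda\ell^{2-i}$ for $1\le i\le m$. We take the largest $L$ with $\ell\ge2C_1\rho$. It exists when $c$ is small, and then $\ell\asymp\rho$.

The critical points of $f_0$ are nondegenerate, and none lies on $\partial\Cs$ because $\psi'(\pm(L+\frac14))\ne0$. The interior local minimizers are the $W=(2L+1)^n\asymp\rho^{-n}$ points $z_0\in\ell\{-L,\dots,L\}^n$. We call the balls $\ball(z_0,\ell/4)\subset\Cs$ the \emph{wells}. On a well, $f_0=\frac\lambda2|x-z_0|^2$. For small $c$, distinct wells are more than $2\eps$ apart, so any point is within $\eps$ of at most one well.

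Fix a smooth function $\chi:\RR^n\to[0,1]$, supported in the open unit ball and equal to $1$ on $\ball(0,1/2)$. For $0<b\le\ell/4$, put $a(b)=c_0\ell(b/\ell)^q$. For $|v|\le a(b)$, put
\[
g_{z,b,v}(x)=-\lambda\langle v,x-z\rangle\,\chi\Big(\frac{x-z}{b}\Big).
\]
For $2\le i\le m$, we have $\|D^ig_{z,b,v}\|\lesssim\lambda a(b)b^{1-i}=c_0\lambda\ell^{2-m}b^{m-i}$. We can therefore fix $c_0\in(0,1/8]$ so that
\begin{equation}\label{eq:bump}
\|D^ig_{z,b,v}\|\le\tfrac12\lambda\ell^{2-i}\qquad(2\le i\le m).
\end{equation}

Let $s\ge0$, and choose radii $b_1,\dots,b_{s+1}>0$ with $b_1\le\ell/4$ and $b_{j+1}\le a_j$, where $a_j=a(b_j)$. In each well separately, choose vectors $v_1,\dots,v_{s+1}$ with $|v_j|\le a_j$, and set
\[
z_j=z_{j-1}+v_j,\qquad U_j=\ball(z_{j-1},b_j).
\]
Let $f$ be obtained from $f_0$ by adding $\sum_{j=1}^{s+1}g_{z_{j-1},b_j,v_j}$ in each well.

\begin{lem}\label{lem:hard}
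The function $f$ belongs to $\class$, and $\lmin(f)$ consists of the points $z_{s+1}$, one in each well.
\end{lem}

\begin{proof}
Since $b_{j+1}\le a_j\le b_j/8$, we have $U_{j+1}\subset\ball(z_{j-1},b_j/4)$. The $j$-th term is supported in $U_j$ and is affine on $\ball(z_{j-1},b_j/2)$. For $i\ge2$, the $i$-th differentials of the terms thus have disjoint supports, and \eqref{eq:bump} holds for their sum. In particular, $\frac12\lambda I\preceq\nabla^2f\preceq\frac32\lambda I$ on each well.

By induction, the sum of $f_0$ and the first $j$ terms has gradient $\lambda(x-z_j)$ on $\ball(z_{j-1},b_j/2)$. So $z_{s+1}$ is a critical point of $f$ with Hessian $\lambda I$. By strong convexity it is the only critical point in its well. The upper bound on the Hessian also gives $|\nabla f|\le\lambda\ell$ on the well.

Outside the wells $f=f_0$. The critical points there are interior and nondegenerate, and they are not minimizers. Finally, since $2C_1\rho\le\ell\le1$, for $1\le i\le m$ we have
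\[
\|D^if\|_{\Cs}\le2C_1\lambda\ell^{2-m}=2C_1\kappa(\rho/\ell)^{m-2}\le\kappa .\qedhere
\]
\end{proof}

Lemma~\ref{lem:hard} proves (i). From now on, all the vectors $v_j$, in all the wells, are independent and uniformly distributed in the balls $\ball(0,a_j)$. They are also independent of the random seed of the algorithm. On the resulting random $f$, the algorithm succeeds with probability at least $1/2$. We write $E=(A/\rho)^n$, so that $(E/W)^{1/n}\asymp A$.

\subsection{The noise level}

Take $s=0$, and choose $b_1$ so that $a_1=(4E/W)^{1/n}\eps\asymp A\eps$. Then $b_1\asymp(\lambda A\eps/\kappa)^{1/q}$, and $b_1\le\ell/4$ for small $c$. Moreover,
\[
\|f-f_0\|_{\Cs}\le\lambda a_1b_1\lesssim\eta_*(A\eps).
\]
Suppose that all calls have $\eta\ge C\eta_*(A\eps)$, with $C$ large. A program that approximates $f_0$ within $\eta/2$ then gives valid answers for every $f$ in the family, and the output is independent of $f$. For some well, the expected number of output points within $\eps$ of it is at most $E/W$. Each of these points is within $\eps$ of $z_1$ with probability at most $(\eps/a_1)^n$. The success probability is thus at most $(E/W)(\eps/a_1)^n=1/4$. This contradiction proves (iii).

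\subsection{The number of evaluations}

Let $N$ be the supremum over $\class$ of the expected number of evaluations, which we may assume finite. Set
\[
\bar N=1+\lceil3N/W\rceil,\qquad s=\min(r,8\bar N),\qquad T=(8\bar N)^{1/n},
\]
and take $b_1=\ell/4$ and $b_{j+1}=a_j/T$. Then $a_1/\ell=c_04^{-q}$ and $a_{j+1}/\ell=c_0(a_j/(\ell T))^q$. Solving this recursion gives
\begin{equation}\label{eq:last}
\frac{a_{s+1}}\ell=c_0^{1+\sigma_s}\,4^{-q^{s+1}}\,T^{-\sigma_s}\ge\Big(\frac{c_0^2\,4^{-q}}{T}\Big)^{\sigma_s}.
\end{equation}

By Markov's inequality over the wells, one well satisfies both of the following: it receives at most $\bar N$ evaluations in expectation, and the expected number of output points within $\eps$ of it is at most $3E/W$. Fix this well. The symbols $v_j,z_j,U_j$ now refer to it, and $U_1$ is the well itself.

Call a round \emph{active} if it evaluates $f$ at some point of $U_1$. Let $X_j$ be the set of points of $U_1$ evaluated in the $j$-th active round, with $X_j=\emptyset$ if there is no such round. For $0\le j\le s$, let $G_j$ be the event that $X_i\cap U_{i+1}=\emptyset$ for all $1\le i\le j$. Let $\mathcal F_j$ be the $\sigma$-field generated by the seed, the vectors of the other wells, and $v_1,\dots,v_j$.

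\begin{lem}\label{lem:hidden}
Let $0\le j\le s$. The event $G_j$ belongs to $\mathcal F_j$. On $G_j$, the set $X_{j+1}$ is $\mathcal F_j$-measurable, and so is the output when $X_{j+1}=\emptyset$.
\end{lem}

\begin{proof}
Let $f^{(j)}\in\class$ be obtained by replacing $v_{j+1},\dots,v_{s+1}$ with $0$ in the chosen well. This function and the balls $U_1,\dots,U_{j+1}$ are $\mathcal F_j$-measurable, and $f^{(j)}=f$ outside $U_{j+1}$. Run the algorithm on $f$ and on $f^{(j)}$ with the same seed.

Suppose that the condition defining $G_j$ holds for one of the two runs. Since the balls are nested, that run makes no evaluation in $U_{j+1}$ before its $(j+1)$-th active round. The two runs then coincide until the points of that round have been chosen, or until they stop. In particular, the condition holds for both runs. All the objects in the statement can therefore be read from the run on $f^{(j)}$.
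\end{proof}

Given $\mathcal F_{j-1}$, the point $z_j$ is uniform in a ball of radius $a_j$. For $j\le s$, a given point thus lies in $U_{j+1}=\ball(z_j,a_j/T)$ with conditional probability at most $T^{-n}$. By Lemma~\ref{lem:hidden},
\[
\PP(G_s^c)=\sum_{j=1}^s\PP(G_{j-1}\setminus G_j)\le T^{-n}\sum_{j=1}^s\EE\,\#X_j\le T^{-n}\bar N=\frac18 .
\]
We also have $\PP(X_{s+1}\ne\emptyset)\le1/8$. Indeed, this event is impossible if $s=r$. Otherwise it requires more than $8\bar N$ evaluations in the well, and Markov's inequality applies.

The event $G_s\cap\{X_{s+1}=\emptyset\}$ belongs to $\mathcal F_s$, and on it the output is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the minimizer $z_{s+1}$ is uniform in a ball of radius $a_{s+1}$. Bounding the success probability, we get
\[
\frac12\le\frac18+\frac18+\frac{3E}{W}\Big(\frac{\eps}{a_{s+1}}\Big)^n .
\]
Hence $a_{s+1}\lesssim A\eps$. Put $\Lambda=\rho/(A\eps)\ge1/c$. By \eqref{eq:last}, there is a constant $C_2\ge3$ such that
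\[
\Lambda^n\le(C_2\bar N)^{\sigma_s}.
\]

We use this inequality twice. Since $s\le r$, it gives $C_2\bar N\ge\Lambda^{n/\sigma_r}$. Since $s\le8\bar N$, we have $\sigma_s\le2q^{8\bar N}$, and it gives $\ln\ln(3+\Lambda)\lesssim\bar N$. For small $c$, the second bound forces $\bar N\ge4$, and then $3N/W\ge\bar N-2\ge\bar N/2$. Therefore
\[
N\gtrsim W\bar N\gtrsim\rho^{-n}\big(\Lambda^{n/\sigma_r}+\ln\ln(3+\Lambda)\big)=\Nr_r(A\eps).
\]
This proves (ii) and completes the proof of Theorem~\ref{thm:lower}. \hfill\qed

\end{document}
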